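# Long-Run Statistics of Neural Surrogates for Chaotic Systems: Sharp Bounds under Jacobian Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural surrogate of a chaotic system cannot track individual trajectories for long, so it is judged by its long-run statistics. In experiments, these statistics improve greatly when the surrogate also fits the Jacobian of the system. The existing explanation assumes that the true orbits shadowing the surrogate are statistically typical. We remove this assumption for mixing hyperbolic attractors and determine the rate. If a ReLU network of width $W$ and depth $L$ is $\varepsilon$-accurate in the $W^{1,\infty}$ norm, then almost every rollout reproduces the physical measure up to Wasserstein error of order $\min\{\sqrt\varepsilon,\ \varepsilon\sqrt{L\log W+\log(1/\varepsilon)}\}$. The weights are arbitrary, and the surrogate need not be ergodic or smooth. We prove a matching lower bound for all $L\ge4$ and $W\ge\varepsilon^{-8}$. Uniform Jacobian accuracy therefore guarantees statistical accuracy, but the guarantee is nearly linear for shallow networks and only a square root for very deep ones.

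## 1 Introduction

Neural networks are increasingly used as fast simulators of chaotic systems. One trains a network $g$ to imitate one step of a map $f$ and then iterates it. Since errors grow exponentially, the realistic goal is to reproduce the long-run averages of $f$, which are described by its physical measure $\mu$. Networks with small test error often fail at this, and many training methods have been designed in response (Li et al., 2021; Jiang et al., 2023; Schiff et al., 2024).

One effective method is to fit derivatives along with values (Park et al., 2024; Kang et al., 2026). Park et al. (2024) ask when a learned system is statistically accurate. For hyperbolic systems, they show that the orbits of a surrogate with accurate values and Jacobians are shadowed by true orbits. To deduce statistical accuracy, they assume that these true orbits have statistics close to $\mu$. Shadowing does not provide this, because shadowing orbits can be atypical (Chandramoorthy and Wang, 2021).

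Classical perturbation theory does not supply the missing step either. It requires control of the perturbation beyond its first derivative. The Jacobian of a ReLU network is discontinuous, and the number of its jumps can be exponential in the depth. This leaves two questions. Does first-order accuracy alone force correct statistics? If so, how does the error depend on the accuracy and on the architecture? We answer both.

**Theorem 1 (informal).** Let $f$ have a mixing hyperbolic attractor with physical measure $\mu$. Let $g$ approximate $f$ and its Jacobian to within $\varepsilon$ near the attractor.

- (Any surrogate) The long-run statistics of almost every orbit of $g$ are within $O(\sqrt\varepsilon)$ of $\mu$.
- (ReLU networks) If $g$ is a ReLU network of width $W$ and depth $L$, they are also within $O\big(\varepsilon\sqrt{L\log W+\log(1/\varepsilon)}\big)$ of $\mu$.
- (Sharpness) For one fixed $f$, all $L\ge4$ and all $W\ge\varepsilon^{-8}$, the worst error over such networks has exact order
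$$\min\big\{\sqrt\varepsilon,\ \varepsilon\sqrt{L\log W}\big\}.$$

The upper bounds also hold for finite rollouts, with Gaussian tails. The factor $\sqrt{L\log W}$ has a simple origin. A network can compute about $m=L\log W$ future symbols of its own orbit. It can then expand slightly less where an observable will be large over the next $m$ steps. This changes the likelihood of such stretches by about $\varepsilon m$, and so shifts the mean by about $\varepsilon m/\sqrt m$. The effect saturates at $m=1/\varepsilon$.

**Related work.** The closest learning results are the conditional theorem of Park et al. (2024) and the work of Louw and Ortega (2025), who study the stability of distribution forecasts for $C^1$-close proxies of structurally stable systems.

In dynamics, quantitative stability of physical measures is known for smooth perturbations (Ruelle, 1997; Gouëzel and Liverani, 2006). It is also known for piecewise smooth perturbations with uniform control of their variation or singularities (Keller, 1982; Demers and Liverani, 2008). Keller's modulus for interval maps is $\varepsilon\log(1/\varepsilon)$. The scale $\varepsilon\sqrt{\log(1/\varepsilon)}$ appears for families of unimodal maps in de Lima and Smania (2018).

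For $C^1$ diffeomorphisms, an asymptotic square-root upper bound can be approached by combining the entropy formula of Catsigeras et al. (2015) with effective uniqueness of equilibrium states (Kadyrov, 2015; Rühr and Sarig, 2022). Our main contributions are the treatment of nonsmooth surrogates, the dependence on the architecture, and the matching lower bound.

Our upper bound refines the volume lemma of Bowen and Ruelle (1975), which is a standard route to large deviations (Young, 1990). Our lower bound builds a circle map from a law on digit sequences, a classical device in the study of $C^1$ expanding maps (Quas, 1996). To implement it exactly, we use an idea of Liu et al. (2022): a steep gate does not harm derivatives if the gated function vanishes where the gate switches. We also decode several digits per layer, as in Bartlett et al. (2019). Related self-similar networks appear in Daubechies et al. (2022).

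**Notations.** The state space is $\mathcal M=\mathbb T^{D_0}\times\mathbb R^{D-D_0}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $D_0=0$ is allowed. The distance is written $|x-y|$, and for nearby points $x-y$ is the displacement vector. We write $\mathrm{vol}$ for Lebesgue measure, $\mathcal W_1$ for the Wasserstein distance, and $\mu(\varphi)=\int\varphi\,d\mu$. Birkhoff sums under the true dynamics are $S_n\varphi=\sum_{k<n}\varphi\circ f^k$. Positive constants $c,C$ may change from line to line. They depend only on the true system and on the neighborhood $V$ fixed below.

## 2 Preliminary

### 2.1 Hyperbolic Attractors

**Assumption 1.** The map $f:O\to\mathcal M$ is a $C^2$ diffeomorphism from an open set onto its image, and $\Lambda\subset O$ is compact with $f(\Lambda)=\Lambda$. Moreover:

1. $\Lambda=\bigcap_{n\ge0}f^n(O')$ for an open set $O'$ with compact closure in $O$ and $f(\overline{O'})\subset O'$.
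2. $f$ is topologically mixing on $\Lambda$.
3. There are $\lambda_0\in(0,1)$ and an invariant splitting $\mathbb R^D=E^s_y\oplus E^u_y$ over $\Lambda$, with $\dim E^u_y\ge1$, such that $\|Df^n|_{E^s_y}\|$ and $\|Df^{-n}|_{E^u_y}\|$ are at most $C\lambda_0^n$ for $n\ge0$.

Such an attractor carries a unique physical (Sinai–Ruelle–Bowen) measure $\mu$. It is the limit of the empirical measures of Lebesgue almost every orbit starting near $\Lambda$. We fix an open set $V\supset\Lambda$ with compact closure in $O$.

### 2.2 Neural Surrogates

**Definition 1 (Accuracy).** A Lipschitz map $g:V\to\mathcal M$ is *$\varepsilon$-accurate* if
$$\|g-f\|_{W^{1,\infty}(V)}=\max\Big\{\sup_V|g-f|,\ \operatorname*{ess\,sup}_V\|Dg-Df\|\Big\}\le\varepsilon .$$

**Definition 2 (Complexity).** Let $N\ge1$. The map $g$ has *at most $N$ pieces* if, on each ball in $V$ of radius less than $1/4$, its lift to Euclidean coordinates agrees at every point with one of $N$ affine maps. It has *complexity at most $N$* if it has at most $N$ pieces, or if $Dg$ is $N$-Lipschitz on each such ball.

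A ReLU network of depth $L$ and width $W\ge2$ has at most $L$ hidden layers of at most $W$ units each, with arbitrary real weights. Periodic inputs are represented in $[0,1]$ and periodic outputs are reduced modulo one. We require the resulting map on $V$ to be continuous.

Each layer cuts a linear region into at most $(W+1)^D$ regions, and a small ball meets at most $2^D$ copies of the fundamental domain. Such a network therefore has at most $N$ pieces with
$$N=2^D(W+1)^{DL}.\tag{1}$$

## 3 Statistical Accuracy from Jacobian Accuracy

Our main result needs no assumption on the invariant measures of the surrogate.

**Theorem 2.** Under Assumption 1, there are an open set $U$ with $\Lambda\subset U\subset V$ and constants $\varepsilon_0,c,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $g$ be $\varepsilon$-accurate. Put $\Delta=\sqrt\varepsilon$. If $g$ has complexity at most $N$, put instead
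$$\Delta=\min\big\{\sqrt\varepsilon,\ \varepsilon\sqrt{\log(N/\varepsilon)}\big\}.$$
Then $g(U)\subset U$. For every 1-Lipschitz $\varphi$, every $n\ge1$ and every $t\ge C\Delta$,
$$\mathbb P_{x\sim\mathrm{Unif}(U)}\Big(\Big|\frac1n\sum_{k<n}\varphi(g^kx)-\mu(\varphi)\Big|>t\Big)\le Ce^{-cnt^2}.\tag{2}$$
Moreover, for almost every $x\in U$,
$$\limsup_{n\to\infty}\ \mathcal W_1\Big(\frac1n\sum_{k<n}\delta_{g^kx},\ \mu\Big)\le C\Delta .\tag{3}$$

Substituting (1) gives the statement for networks.

**Corollary 3.** For every $\varepsilon$-accurate ReLU network of width $W$ and depth $L$, with $\varepsilon\le\varepsilon_0$, the bounds (2) and (3) hold with
$$\Delta=\min\big\{\sqrt\varepsilon,\ \varepsilon\sqrt{L\log W+\log(1/\varepsilon)}\big\}.$$

**Shadowing orbits are nearly typical.** By (3) and the triangle inequality, a true orbit that stays within $O(\varepsilon)$ of a typical rollout has statistics within $O(\Delta)$ of $\mu$. Closeness of the shadowing statistics to $\mu$ is thus a consequence of uniform accuracy. By (2), a rollout of length $O(\Delta^{-2})$ estimates any given observable to within $O(\Delta)$ with high probability.

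**Network size.** Let $D_0=0$ and let $f$ be $C^\alpha$ for an integer $\alpha\ge2$. Then $\varepsilon$-accurate ReLU networks exist with depth $O(\log(1/\varepsilon))$ and, up to logarithms, $\varepsilon^{-D/(\alpha-1)}$ weights (Gühring et al., 2020). By Corollary 3, every $\varepsilon$-accurate network of that architecture has statistical error $O(\varepsilon\log(1/\varepsilon))$, however it was trained.

**Smooth activations.** A tanh network on $\mathbb R^D$ with weights bounded by $R\ge1$ has complexity at most $(WR)^{CL}$. Corollary 3 therefore holds for it with $\log(WR)$ in place of $\log W$.

## 4 Sharpness of the Bounds

Consider the Smale–Williams solenoid on $\mathbb T\times\{z\in\mathbb R^2:|z|<2\}$:
$$f(\theta,z)=\big(4\theta,\ z/8+\zeta(\theta)\big),\qquad \zeta(\theta)=\tfrac12(\cos2\pi\theta,\ \sin2\pi\theta).\tag{4}$$
It satisfies Assumption 1, and the $\theta$-marginal of $\mu$ is uniform. The observable $\varphi(\theta,z)=\operatorname{dist}(\theta,\mathbb Z)$ is 1-Lipschitz and has $\mu(\varphi)=1/4$.

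**Theorem 4.** For the system (4) there are $c,\varepsilon_0>0$ such that the following holds. For all $0<\varepsilon\le\varepsilon_0$, $L\ge4$ and $W\ge\varepsilon^{-8}$, some $\varepsilon$-accurate ReLU network $g$ of width $W$ and depth $L$ satisfies
$$\lim_{n\to\infty}\frac1n\sum_{k<n}\varphi(g^kx)-\mu(\varphi)\ \ge\ c\min\big\{\sqrt\varepsilon,\ \varepsilon\sqrt{L\log W}\big\}\quad\text{for almost every }x.$$
Likewise, for every $N\ge\varepsilon^{-2}$, some $\varepsilon$-accurate map with at most $N$ pieces satisfies this bound with $\log N$ in place of $L\log W$.

In this range, Corollary 3 is sharp up to a constant factor in $\varepsilon$, $L$ and $W$ simultaneously. The uniform norm on the Jacobian cannot be weakened to an averaged one.

**Proposition 5.** For the system (4), there are ReLU networks that converge to $f$ uniformly and in $W^{1,p}(V)$ for every $p<\infty$, and for which the time average of $\varphi$ is $0$ along almost every orbit.

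## 5 Proof Sketch

Complete proofs are in Appendices B–D.

### 5.1 Proof Sketch of Theorem 2

**Step 1: Parametrize tubes.** Consider the points whose surrogate orbit follows a given true orbit for $n$ steps. They are parametrized by a stable coordinate at time $0$ and an unstable coordinate at time $n$. This uses only Lipschitz estimates.

**Step 2: Couple the two systems.** The tube volumes define a likelihood ratio $v_n$ between surrogate and true orbits. If $\|v_n\|_{L^2(\mu)}\le Ce^{Cn\Delta^2}$, concentration transfers from $f$ to $g$. The crude bound $v_n\le Ce^{Cn\varepsilon}$ gives $\Delta=\sqrt\varepsilon$.

**Step 3: Localize the Jacobian error.** Up to $O(1+n\varepsilon^2)$, the log-Jacobian of the parametrization differs from its unperturbed value by a sum of local terms of size $\varepsilon$. With $N$ pieces, each term essentially depends on $m\approx\log(N/\varepsilon)$ symbols of the orbit. The difficulty is that boundaries between pieces may be tangent to the unstable direction. We avoid it by considering pairs of affine maps. If two pieces are close to each other and have different unstable derivatives, then their difference is small only on a thin slab transverse to the unstable direction.

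**Step 4: Use conservation of volume.** The total tube volume is bounded, which forces the local terms to have mean at most $O(\varepsilon^2)$. Their variance contributes $O(m\varepsilon^2)$ per step, so $\Delta=\varepsilon\sqrt m$.

### 5.2 Proof Sketch of Theorem 4

**Step 1: Bias the digits.** We choose a law on base-4 digits whose bias rises slowly to $\tau\approx\varepsilon\sqrt m$. A stopping rule keeps every sum of biased signs over $m$ consecutive times at most $O(\sqrt m)$.

**Step 2: Build the map.** In the coordinate that makes this law uniform, the shift has slope $4+O(\tau/\sqrt m+\tau^2)=4+O(\varepsilon)$.

**Step 3: Compute the statistics.** Long rollouts see the full bias $\tau$.

**Step 4: Implement the map.** The stopping rule has polynomially many states, so three layers can process order $\log W$ digits exactly.

## 6 Conclusion

On mixing hyperbolic attractors, uniform accuracy of values and Jacobians implies accurate long-run statistics. For ReLU networks of width at least $\varepsilon^{-8}$ and depth at least four, the worst-case error is of order $\min\{\sqrt\varepsilon,\varepsilon\sqrt{L\log W}\}$. The upper bound holds for every such attractor, and the lower bound is proved for the solenoid. We do not treat flows or nonuniformly hyperbolic systems, and we do not analyze when training achieves uniform accuracy. Proposition 5 shows that a small mean squared Jacobian error is not enough.

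## References

- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer LNM 470.
- Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.
- Catsigeras, E., Cerminara, M. and Enrich, H. (2015). The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting. *Ergodic Theory Dynam. Systems* 35.
- Chandramoorthy, N. and Wang, Q. (2021). On the probability of finding nonphysical solutions through shadowing. *J. Comput. Phys.* 440.
- Chazottes, J.-R. and Gouëzel, S. (2012). Optimal concentration inequalities for dynamical systems. *Comm. Math. Phys.* 316.
- Daubechies, I., DeVore, R., Foucart, S., Hanin, B. and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.* 55.
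- de Lima, A. and Smania, D. (2018). Central limit theorem for the modulus of continuity of averages of observables on transversal families of piecewise expanding unimodal maps. *J. Inst. Math. Jussieu* 17.
- Demers, M. and Liverani, C. (2008). Stability of statistical properties in two-dimensional piecewise hyperbolic maps. *Trans. AMS* 360.
- Gouëzel, S. and Liverani, C. (2006). Banach spaces adapted to Anosov systems. *Ergodic Theory Dynam. Systems* 26.
- Gühring, I., Kutyniok, G. and Petersen, P. (2020). Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Anal. Appl.* 18.
- Jiang, R., Lu, P., Orlova, E. and Willett, R. (2023). Training neural operators to preserve invariant measures of chaotic attractors. *NeurIPS*.
- Kadyrov, S. (2015). Effective uniqueness of Parry measure and exceptional sets in ergodic theory. *Monatsh. Math.* 178.
- Kang, S., Nguyen, H. V. and Bui-Thanh, T. (2026). Second-order consistency for learning chaotic dynamics via randomized Jacobian matching. arXiv:2606.01596.
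- Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.
- Keller, G. (1982). Stochastic stability in some chaotic dynamical systems. *Monatsh. Math.* 94.
- Li, Z. et al. (2021). Learning dissipative dynamics in chaotic systems. arXiv:2106.06898.
- Liu, H., Chen, M., Er, S., Liao, W., Zhang, T. and Zhao, T. (2022). Benefits of overparameterized convolutional residual networks: Function approximation under smoothness constraint. *ICML*.
- Louw, J. M. and Ortega, J.-P. (2025). Learning the climate of dynamical systems with state-space systems. arXiv:2512.15530.
- Park, J., Yang, N. and Chandramoorthy, N. (2024). When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311.
- Quas, A. (1996). Non-ergodicity for $C^1$ expanding maps and $g$-measures. *Ergodic Theory Dynam. Systems* 16.
- Ruelle, D. (1997). Differentiation of SRB states. *Comm. Math. Phys.* 187.
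- Rühr, R. and Sarig, O. (2022). Effective intrinsic ergodicity for countable state Markov shifts. *Israel J. Math.* 251.
- Schiff, Y. et al. (2024). DySLIM: Dynamics stable learning by invariant measure for chaotic systems. arXiv:2402.04467.
- Young, L.-S. (1990). Large deviations in dynamical systems. *Trans. AMS* 318.

# Appendix

## A Standard Facts on Hyperbolic Attractors

Let $P^s_y,P^u_y$ be the projections associated with the splitting. Put
$$u(y)=\log\big|\det Df(y)|_{E^u_y}\big|,\qquad B_n(y,\delta)=\{y'\in\Lambda:|f^ky'-f^ky|\le\delta\text{ for }0\le k\le n\}.$$
The following facts hold for every sufficiently small $\delta$, with constants depending on $\delta$. For (F1)–(F4), see Bowen (1975, Chapters 1, 3, 4) and Katok and Hasselblatt (1995, Chapters 18–20). Fact (F5) is the concentration inequality of Chazottes and Gouëzel (2012, Section 2), applied through the coding in (F4).

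**(F1) Regularity.** The projections $P^s_y,P^u_y$ are Hölder continuous in $y$, with some exponent $\gamma\in(0,1]$.

**(F2) Trapping and shadowing.** There is an open set $U$ with $\Lambda\subset U\subset V$ such that the following holds whenever $\sup_V|g-f|$ is small enough. We have $g(U)\subset U$, and every forward $g$-orbit in $U$ stays within $\delta/2$ of an $f$-orbit in $\Lambda$. (Take $U=f^j(O')$ with $j$ large and apply the shadowing lemma.)

**(F3) Gibbs property.** For $y\in\Lambda$, we have $c\le\mu(B_n(y,\delta))\,e^{S_nu(y)}\le C$. Also $|S_nu(y')-S_nu(y)|\le C$ for $y'\in B_n(y,\delta)$.

**(F4) Coding.** There are a two-sided subshift of finite type $(\Sigma,\sigma)$, an invariant Gibbs measure $\bar\mu$, and a Hölder map $\pi:\Sigma\to\Lambda$ with $\pi\sigma=f\pi$ and $\pi_*\bar\mu=\mu$. Sequences with the same symbol at $0$ have images within $\delta/2$. There is $\vartheta<1$ such that
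$$\bar\mu(A\cap A')\le(1+C\vartheta^j)\,\bar\mu(A)\,\bar\mu(A')$$
for all cylinders $A$ on coordinates $\le0$ and $A'$ on coordinates $\ge j\ge1$.

**(F5) Concentration.** If $\varphi$ is 1-Lipschitz and $\mu(\varphi)=0$, then $\mu(e^{sS_n\varphi})\le e^{Cns^2}$ for all real $s$.

## B Proof of Theorem 2

Fix $\lambda\in(\lambda_0,1)$. We choose $\delta$ small and then $\varepsilon_0$ small, both independently of $g$. Write $x_k=g^kx$ and $y_k=f^ky$. The lemmas are proved in Appendix D.

**Step 1: Parametrize tubes.** For $y\in\Lambda$, define
$$T_n(y)=\{x:|x_k-y_k|\le\delta\text{ for }0\le k\le n\},\qquad \Xi_{y,n}(x)=\big(P^s_y(x-y),\ P^u_{y_n}(x_n-y_n)\big).$$
Let $T^-_n(y)$ be the same tube with radius $\delta/2$.

**Lemma 1.**

(a) There is a continuous map $h:\Lambda\to V$ with $g\circ h=h\circ f$ and $|h(y)-y|\le C\varepsilon\le\delta/2$.

(b) For $x,x'\in T_n(y)$ and $0\le k\le n$,
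$$|x_k-x'_k|\le C\big(\lambda^k|P^s_y(x-x')|+\lambda^{n-k}|P^u_{y_n}(x_n-x'_n)|\big).$$

(c) The map $\Xi_{y,n}$ is injective on $T_n(y)$, with image in a ball of radius $C$. The image of $T_n^-(y)$ contains a ball of radius $c$.

Taking $x'=h(y)$ in (b) shows that every $x\in T_n(y)$ satisfies
$$|x_k-h(y_k)|\le C_1(\lambda^k+\lambda^{n-k}),\qquad |x_k-y_k|\le C(\varepsilon+\lambda^k+\lambda^{n-k}).\tag{5}$$
For a matrix $A$, define
$$\psi(y,A)=-\operatorname{tr}\big(P^u_y\,Df(y)^{-1}(A-Df(y))\big).$$

**Lemma 2.** For almost every $x\in T_n(y)$,
$$\Big|\log|\det D\Xi_{y,n}(x)|-S_nu(y)+\sum_{k<n}\psi\big(y_k,Dg(x_k)\big)\Big|\le C(1+n\varepsilon^2).$$

By (5), $|\psi(y_k,Dg(x_k))|\le C(\varepsilon+\lambda^k+\lambda^{n-k})$. Hence
$$\big|\log|\det D\Xi_{y,n}|-S_nu(y)\big|\le C(1+n\varepsilon)\quad\text{a.e. on }T_n(y).\tag{6}$$
Put $v_n(y)=e^{S_nu(y)}\operatorname{vol}T_n(y)$. Lemma 1(c) and the area formula for injective Lipschitz maps give
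$$ce^{-Cn\varepsilon}\le e^{S_nu(y)}\operatorname{vol}T^-_n(y)\le v_n(y)\le Ce^{Cn\varepsilon}.\tag{7}$$

**Step 2: Couple the two systems.** Define
$$\varrho_n(x)=\int\mathbf 1\{x\in T_n(y)\}\,e^{S_nu(y)}\,d\mu(y).$$
If $x\in T_n(y)$, the set $\{y':x\in T_n(y')\}$ lies in $B_n(y,2\delta)$. If $x\in T_n^-(y)$, this set contains $B_n(y,\delta/2)$. So (F3) and (F2) give
$$\varrho_n\le C\,\mathbf 1_V,\qquad \varrho_n\ge c\ \text{ on }\ \bigcup_{y\in\Lambda}T^-_n(y)\supset U.\tag{8}$$

Let $\varphi$ be 1-Lipschitz with $\mu(\varphi)=0$, and let $0\le s\le1$. By (5), on $T_n(y)$ the sum $\sum_{k<n}\varphi(x_k)$ differs from $S_n\varphi(y)$ by at most $C(1+n\varepsilon)$. Using (8), Fubini, Cauchy–Schwarz and (F5), we obtain
$$\int_Ue^{s\sum_{k<n}\varphi(x_k)}dx\le Ce^{Csn\varepsilon}\int e^{sS_n\varphi}\,v_n\,d\mu\le Ce^{Cn(s\varepsilon+s^2)}\|v_n\|_{L^2(\mu)}.$$
It therefore suffices to prove
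$$\|v_n\|_{L^2(\mu)}\le Ce^{Cn\Delta^2}.\tag{9}$$

Indeed, given (9), Markov's inequality bounds each tail in (2) by
$$C\exp\big(n(-st+Cs\varepsilon+Cs^2+C\Delta^2)\big).$$
We may assume $t\le\operatorname{diam}V$. Since $\varepsilon\le\Delta$, taking $s$ to be a small constant times $t$ proves (2) for $t\ge C\Delta$. To obtain (3), apply Borel–Cantelli to a finite uniform $\Delta$-net of the centered 1-Lipschitz functions on $\overline V$.

For $\Delta=\sqrt\varepsilon$, the bound (9) follows from (7).

**Step 3: Localize the Jacobian error.** Now let $g$ have complexity at most $N$. Set
$$m=\lceil C_*\log(N/\varepsilon)\rceil,\qquad r=2C_1\lambda^m,$$
where the constant $C_*$ is large enough that
$$N^2r\le\varepsilon^4,\qquad \lambda^{\gamma m}\le\varepsilon^2,\qquad\vartheta^m\le\varepsilon^2.\tag{10}$$
We prove (9) with $\Delta^2=m\varepsilon^2$. If $m\varepsilon>1$, this again follows from (7). So assume $m\varepsilon\le1$.

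For $\omega\in\Sigma$, let $\Psi^+(\omega)$ and $\Psi^-(\omega)$ be the supremum and infimum of $\psi(\pi\omega',Dg(x))$. Here $\omega'$ ranges over the sequences that agree with $\omega$ on $[-m,m]$, and $x$ ranges over the points of differentiability within $r$ of $h(\pi\omega')$. These two functions depend only on the coordinates in $[-m,m]$, and $|\Psi^\pm|\le C\varepsilon$.

Let $y=\pi\omega$ and $x\in T_n(y)$. For $m\le k\le n-m$, (5) places $\psi(y_k,Dg(x_k))$ between $\Psi^-(\sigma^k\omega)$ and $\Psi^+(\sigma^k\omega)$. The other indices contribute at most $C(1+m\varepsilon)\le C$ to each sum. Lemma 2 and the area formula give
$$c\,e^{S_n\Psi^--Cn\varepsilon^2}\le v_n\circ\pi\le C\,e^{S_n\Psi^++Cn\varepsilon^2},\tag{11}$$
where the sums are taken along $\sigma$.

By (8), $\int v_n\,d\mu=\int\varrho_n\,dx\le C$. Apply Jensen's inequality to the left side of (11) and let $n\to\infty$. This gives
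$$\bar\mu(\Psi^-)\le C\varepsilon^2.\tag{12}$$

For $y\in\Lambda$, let $\operatorname{osc}(y)$ be the supremum of $\|(Dg(x)-Dg(x'))|_{E^u_y}\|$ over points of differentiability $x,x'$ within $2r$ of $h(y)$.

**Lemma 3.** If (10) holds and $m\varepsilon\le1$, then $\mu(\operatorname{osc})\le C\varepsilon^2$.

Suppose that $\omega,\omega'$ agree on $[-m,m]$, and let $y,y'$ be their images. Then $h(f^{-m}y')\in T_{2m}(f^{-m}y)$, so (5) gives $|h(y)-h(y')|\le r$. The same argument with $g=f$ gives $|y-y'|\le C\lambda^m$. Furthermore,
$$\psi(y,A)-\psi(y,A')=-\operatorname{tr}\big(Df(y)^{-1}(A-A')P^u_y\big).$$
Together with (F1), these facts yield $\Psi^+-\Psi^-\le C\operatorname{osc}\circ\pi+C\lambda^{\gamma m}$. By (10), (12) and Lemma 3,
$$\bar\mu(\Psi^+)\le C\varepsilon^2.\tag{13}$$

**Step 4: Bound the second moment.** Put $q=3m$. Since $m\varepsilon\le1$, rounding $n$ down to a multiple $qb$ changes $S_n\Psi^+$ by at most $C$. Split the sum into residue classes modulo $q$. Hölder's inequality and invariance give
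$$\bar\mu\big(e^{2S_{qb}\Psi^+}\big)\le\bar\mu\Big(\prod_{i<b}e^{2q\Psi^+\circ\sigma^{qi}}\Big).$$
Successive factors depend on windows at distance $m$. By (F4) and Hoeffding's lemma, the right side is at most
$$\big[(1+C\vartheta^m)\,\bar\mu(e^{2q\Psi^+})\big]^b\le\exp\Big(b\big(C\vartheta^m+2q\,\bar\mu(\Psi^+)+Cq^2\varepsilon^2\big)\Big)\le e^{Cnm\varepsilon^2}.$$
The last step uses (10) and (13). Together with (11), this proves (9). ∎

## C Proofs of Theorem 4 and Proposition 5

### C.1 Proof of Theorem 4

Fix an integer $1\le m\le1/\varepsilon$. Set $\tau=c_0\varepsilon\sqrt m$, where $c_0$ is a small absolute constant. Then $\tau\sqrt m\le c_0$ and $\tau^2\le c_0^2\varepsilon$.

**Step 1: Bias the digits.** For digits $d_k\in\{0,1,2,3\}$, let $s_k=1$ if $d_k\in\{1,2\}$, and $s_k=-1$ otherwise. Put $\rho=4+\lceil\log_2m\rceil\le4m$. Say that a *marker* ends at $j$ if
$$(s_{j-\rho+1},\dots,s_j)=(1,-1,\dots,-1).$$
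Call the time $k$ *active*, and set $a_k=1$, if both of the following hold:

- the last marker ending before $k$ ends at a time $j$ with $m<k-j\le2m$;
- $|s_{j+m+1}+\dots+s_i|<2\sqrt m$ for all $j+m<i<k$.

Otherwise set $a_k=0$. Thus $a_k$ is a fixed function of the preceding $6m$ signs.

**Lemma 4.** For every digit sequence and every interval $I$ of at most $m$ times, $|\sum_{k\in I}a_ks_k|\le6\sqrt m$. If the preceding $6m$ digits are independent and uniform, then $\mathbb P(a_k=1)\ge1/64$.

Let $b_k=0$ for $k\le6m+1$ and $b_k=\tau$ for $k\ge7m+1$, with linear interpolation in between. Define a law $Q$ on sequences $(d_1,d_2,\dots)$ by
$$Q(d_k\mid d_1,\dots,d_{k-1})=\tfrac14(1+b_ka_ks_k).$$

**Step 2: Build the map.** Subdivide $[0,1]$ in lexicographic order into nested intervals $I_w$, indexed by finite words $w$, with lengths $Q[w]$. Let $H(d)$ be the point common to all the intervals $I_{d_1\dots d_n}$. Then $H$ is continuous, and $H_*Q$ is Lebesgue measure.

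Let $\sigma$ delete the first digit. Whenever $b_{k-1}\ne0$, the value $a_k$ does not depend on $d_1$. So for every word $w$ of length at least $7m+1$,
$$\frac{Q[\sigma w]}{Q[w]}=4\prod_{k=6m+2}^{7m+1}\frac{1+b_{k-1}a_ks_k}{1+b_ka_ks_k}.\tag{14}$$
The logarithm of the $k$-th factor is within $2\tau^2/m$ of $-(\tau/m)a_ks_k$. By Lemma 4, the logarithm of the product has absolute value at most
$$6\tau/\sqrt m+2\tau^2\le8c_0\varepsilon .$$

Define $G:[0,1]\to[0,4]$ by mapping each $I_w$ with $|w|=7m+1$ increasingly and affinely onto $w_1+I_{\sigma w}$. These images tile $[0,4]$ in order, so $G$ is continuous. The ratio (14) does not change when $w$ is extended. Hence $G$ maps $I_w$ onto $w_1+I_{\sigma w}$ for every nonempty word, and
$$G\circ H=H\circ\sigma\pmod 1 .$$
For small $c_0$ we have $|G'-4|\le\varepsilon/2$, and therefore $|G(\theta)-4\theta|\le\varepsilon/2$.

Let $\tilde\zeta$ be the piecewise linear interpolant of $\zeta$ on a uniform grid with $\lceil C/\varepsilon\rceil$ cells. Its $W^{1,\infty}$ error is at most $\varepsilon/2$. Then
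$$g(\theta,z)=\big(G(\theta)\bmod1,\ z/8+\tilde\zeta(\theta)\big)\tag{15}$$
is $\varepsilon$-accurate.

**Step 3: Compute the statistics.** The probabilities $\frac14(1+\tau a_ks_k)$ define a Markov chain of order $6m$ with positive transitions. Its stationary law $\nu$ is unique and ergodic. It is equivalent to $Q$, because their transitions agree from time $7m+1$ on. By Birkhoff's theorem, the time average of $\varphi$ under $g$ equals $\nu(\varphi\circ H)$ for almost every starting point.

Replacing $d_k$ by $3-d_k$ for all $k\ge2$ preserves the signs. It therefore preserves $\nu$ and all interval lengths, and it reflects $H(d)$ within the quarter $I_{d_1}$. On that quarter $\varphi$ is affine, with midpoint value $\frac14+\frac18s_1$. Thus, in the two-sided stationary chain,
$$\nu(\varphi\circ H)-\tfrac14=\tfrac18\,\nu(s_k)=\tfrac18\,\tau\,\nu(a_k=1).$$

Use Lemma 4 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Given any past, each word of length $6m$ has conditional $\nu$-probability at least
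$$4^{-6m}\exp\big(-36\tau\sqrt m-6m\tau^2\big)\ge c\,4^{-6m}.$$
The second part of Lemma 4 now gives $\nu(a_k=1)\ge c$. So the time average exceeds $\mu(\varphi)$ by at least $c\varepsilon\sqrt m$.

The map (15) has at most $2(4^{7m+1}+C/\varepsilon)$ pieces. Choosing $m=\min\{\lfloor(\log_4N)/16\rfloor,\lfloor1/\varepsilon\rfloor\}$ proves the claim about $N$.

**Step 4: Implement the map.** We use the following gating lemma.

**Lemma 5.** Let $F,\tilde F:\mathbb R\to\mathbb R$ be continuous and piecewise linear with finitely many pieces. Let $I_1,\dots,I_J$ be nondegenerate compact intervals with disjoint interiors. Suppose that $F$ is affine on each component of the complement of their union, and that $F=\alpha_i+\beta_i\tilde F\circ T_i$ on $I_i$, with each $T_i$ affine. If $\tilde F$ is a ReLU network of width $W'$ and depth $L'$, then $F$ is one of width $\max\{W'+2,CJ\}$ and depth $L'+3$.

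For a word $w$ of length $k\ge1$, let $G_w:[0,1]\to[0,1]$ be the restriction of $G$ to $I_w$, with domain and range rescaled affinely. Define the *state* of $w$ to consist of three items:

- the length of the current partial marker;
- the age of the last marker, capped at $2m+1$;
- the running sum in the definition of activity, or a flag saying that it has stopped.

There are at most $Cm^3$ states. The state and the subsequent digits determine $a_j$ for all $j>k$. The map $G_w$ sends the nested subdivision with ratios $\frac14(1+b_ja_js_j)$ onto the one with ratios $\frac14(1+b_{j-1}a_js_j)$. So $G_w$ depends only on $k$ and the state. It is the identity when $k\ge7m+1$.

Number the states occurring at length $k$ by integers $q$. For $x\in[0,1]$ and $w$ in state $q$, put $F_k(2q+x)=G_w(x)$. Put $F_0=G$. Extend each $F_k$ affinely across the gaps and by constants outside. For every $\kappa\ge1$, reading $\kappa$ more digits shows that the pair $(F_k,F_{k+\kappa})$ satisfies the hypothesis of Lemma 5 with $J\le Cm^34^\kappa$.

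Let $K=\lceil(7m+1)/\kappa\rceil$. The function $F_{K\kappa}$ has $O(m^3)$ pieces, so one hidden layer computes it. Applying Lemma 5 $K$ times realizes $G$ with depth $3K+1$ and width $Cm^34^\kappa+2K$. The second component of (15) adds width $C/\varepsilon$. The total width is at most $C\varepsilon^{-3}4^\kappa$.

Finally, choose
$$\kappa=\lfloor\tfrac12\log_4W\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac{\kappa\lfloor(L-1)/3\rfloor-1}{7}\Big\rfloor,\ \lfloor1/\varepsilon\rfloor\Big\}.$$
For small $\varepsilon_0$ and $W\ge\varepsilon^{-8}$, the width is at most $W$ and the depth is at most $L$. Moreover, $m\ge1$ and $m\ge c\min\{L\log W,1/\varepsilon\}$. Step 3 completes the proof. ∎

### C.2 Proof of Proposition 5

Let $r=4^{-k}$ with $k\ge2$. Set $G(\theta)=0$ on $[0,r]$, $G(\theta)=8(\theta-r)$ on $[r,2r]$, and $G(\theta)=4\theta$ on $[2r,1]$. Then $G(\theta)-4\theta$ is bounded by $4r$, and its derivative has $L^p$ norm $4(2r)^{1/p}$. Define $g$ by (15), with $\tilde\zeta$ accurate to within $r$.

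Divide the circle into cells of length $r$. Each cell other than $[0,r]$ maps affinely onto a union of cells that contains its image under $\theta\mapsto4\theta$. The cells visited by a uniform random point therefore form a finite Markov chain. The cell $[0,r]$ is absorbing and can be reached from every cell. Hence almost every orbit eventually has $\theta=0$. ∎

## D Proofs of the Lemmas

### D.1 Proof of Lemma 1

Along an orbit in $\Lambda$, consider the recursion $w_{k+1}=Df(y_k)w_k+e_k$ for $0\le k<n$, with boundary values $P^sw_0=\xi^s$ and $P^uw_n=\xi^u$. Omitting base points, its unique solution is
$$w_k=Df^k\xi^s+Df^{k-n}\xi^u+\sum_{j<k}Df^{k-1-j}P^se_j-\sum_{j\ge k}Df^{k-1-j}P^ue_j.\tag{16}$$
The two sums together have norm at most $C\sum_j\lambda_0^{|k-j|}|e_j|$.

There is a constant $\eta>0$ such that
$$|e_k|\le\eta|w_k|\text{ for all }k\quad\Longrightarrow\quad|w_k|\le C\big(\lambda^k|\xi^s|+\lambda^{n-k}|\xi^u|\big).\tag{17}$$
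To see this, let $p_k=\lambda^k|\xi^s|+\lambda^{n-k}|\xi^u|+\iota$ with $\iota>0$. Since $p_j\le\lambda^{-|k-j|}p_k$, the ratio $R=\max_k|w_k|/p_k$ satisfies $R\le C+C\eta R$. Take $\eta$ small and let $\iota\to0$.

For $|w|\le2\delta$, put $R_y(w)=g(y+w)-f(y)-Df(y)w$. Then $|R_y(0)|\le\varepsilon$ and
$$|R_y(w)-R_y(w')|\le\big(\varepsilon+C\max\{|w|,|w'|\}\big)|w-w'|\le\eta|w-w'|,\tag{18}$$
provided that $\delta$ and $\varepsilon_0$ are small. Part (b) follows by applying (17) to $w_k=x_k-x_k'$. It implies the injectivity in (c). The upper bound on the image is immediate.

Next, substitute $e_j=R_{y_j}(w_j)$ in the right side of (16). For small $\eta$, this defines a contraction in the supremum norm. It preserves the ball of radius $\delta/2$ when $|\xi^s|+|\xi^u|$ and $\varepsilon$ are at most $c\delta$. For its fixed point, $y_k+w_k$ is a $g$-orbit with coordinates $(\xi^s,\xi^u)$. This proves (c).

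The same contraction on sequences indexed by $\mathbb Z$, without boundary terms, has a unique fixed point in that ball. The fixed point has norm at most $C\varepsilon$. Put $h(y)=y+w_0$. Uniqueness gives $g\circ h=h\circ f$. If the orbits of $y$ and $y'$ are $\delta/2$-close for $|k|\le j$, then (b) gives $|h(y)-h(y')|\le C\lambda^j$. So $h$ is continuous. ∎

### D.2 Proof of Lemma 2

By (18), $g$ is locally bi-Lipschitz within distance $2\delta$ of $\Lambda$. Preimages of null sets there are null. So for almost every $x\in T_n(y)$, the map $g$ is differentiable at every $x_k$, and the chain rule applies.

Put $A_k=Dg(x_k)$, $B_k=Df(y_k)$ and $\beta_k=\|A_k-B_k\|$. By (18) and (5),
$$\beta_k\le\eta,\qquad\sum_{k<n}\beta_k^2\le C(1+n\varepsilon^2).$$
The derivative of $\Xi_{y,n}$ is block triangular with respect to $E^s_y\oplus E^u_y$. Up to a factor bounded above and below, its absolute determinant equals that of
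$$P^u_{y_n}A_{n-1}\cdots A_0:E^u_y\to E^u_{y_n}.\tag{19}$$

Take $w_0\in E^u_y$ and set $w_{j+1}=A_jw_j$. Applying (17) on $[0,k]$ gives $|w_j|\le C|P^uw_k|$ for $j\le k$. The stable part of (16) then gives
$$|P^sw_k|\le C\sum_{j<k}\lambda^{k-j}\beta_j\,|P^uw_k|.$$
So $A_{k-1}\cdots A_0E^u_y$ is the graph of a linear map $\Gamma_k:E^u_{y_k}\to E^s_{y_k}$ with $\|\Gamma_k\|\le C\sum_{j<k}\lambda^{k-j}\beta_j$.

The map (19) is thus the composition of the maps
$$P^u_{y_{k+1}}A_k(I+\Gamma_k)=B_k(I+Z_k),\qquad Z_k=P^u_{y_k}B_k^{-1}(A_k-B_k)(I+\Gamma_k),$$
where $Z_k$ acts on $E^u_{y_k}$. For small $\eta$ we have $\|Z_k\|\le C\beta_k\le1/2$, and so
$$\log\det(I+Z_k)=-\psi(y_k,A_k)+O\big(\beta_k^2+\beta_k\|\Gamma_k\|\big).$$
By Young's convolution inequality, the error terms sum to at most $C\sum_k\beta_k^2$. The factors $B_k$ contribute $S_nu(y)$. ∎

### D.3 Proof of Lemma 3

If $Dg$ is $N$-Lipschitz, then $\operatorname{osc}\le4Nr\le C\varepsilon^2$. So suppose that $g$ has at most $N$ pieces. We always have $\operatorname{osc}\le2\varepsilon+Cr\le C\varepsilon$. It is therefore enough to show that
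$$\mu(\operatorname{osc}>K\varepsilon^2)\le C\varepsilon$$
for a large constant $K$. The constants $c,C$ below do not depend on $K$.

*Reduction to one affine map.* Cover $\Lambda$ by a fixed finite family of closed balls of radius $\delta$ centered in $\Lambda$. Fix one of them, $B$, and let $g_1,\dots,g_N$ be the affine maps for the concentric ball of radius $2\delta$.

At a point $x$ of differentiability, some $i$ has $g_i(x)=g(x)$ and $Dg_i=Dg(x)$. Indeed, the finitely many subspaces $\ker(Dg(x)-Dg_i)$ with $g_i(x)=g(x)$ cover $\mathbb R^D$, so one of them is the whole space.

Suppose that $y\in B$ and $\operatorname{osc}(y)>K\varepsilon^2$. Choose two points witnessing this, with indices $i,j$, and put $\ell=g_i-g_j$. Then $\|D\ell\|\le C\varepsilon$. The maps $g,g_i,g_j$ are $C$-Lipschitz, so $y$ belongs to the compact set
$$Y=\big\{y\in\Lambda\cap B:\ |\ell(h(y))|\le Cr,\ \ \|D\ell|_{E^u_y}\|\ge K\varepsilon^2\big\}.$$
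There are at most $CN^2$ choices of $(B,i,j)$. By (10), it suffices to prove $\mu(Y)\le Cr/\varepsilon^3$ for each of them.

*Passing to volume.* Let $X=\bigcup_{y\in Y}T^-_{2m}(f^{-m}y)$, a compact set. Invariance of $\mu$, (7), (8) and $m\varepsilon\le1$ give
$$\mu(Y)\le C\int_X\varrho_{2m}\le C\operatorname{vol}X\le C\int_X\varrho_m=C\int e^{S_mu(z)}\operatorname{vol}\big(X\cap T_m(z)\big)\,d\mu(z).$$
By (6) and the area formula, it remains to show that for every $z\in\Lambda$,
$$\operatorname{vol}\,\Xi_{z,m}\big(X\cap T_m(z)\big)\le Cr/\varepsilon^3.\tag{20}$$
Note that (5) gives $|\ell(x_m)|\le Cr$ for every $x\in X$.

*Transversality.* Write $z_m=f^mz$, and fix an orthonormal basis $(\mathbf e_p)$ of $E^u_{z_m}$. Let $x\in X\cap T_m(z)$. Choose an orbit $(y_k)$ with $x\in T^-_{2m}(y_0)$ and $y_m\in Y$.

We have $|y_m-z_m|\le2\delta$. Since $\delta$ is small, $P^u_{z_m}:E^u_{y_m}\to E^u_{z_m}$ has an inverse $\Pi$ with $\|\Pi\|\le C$. Hence some index $p$ satisfies
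$$|D\ell\,\Pi\mathbf e_p|\ge cK\varepsilon^2.$$
Let $X_p$ be the compact set of points $x\in X\cap T_m(z)$ for which this holds with index $p$, for some choice of the orbit.

Suppose that $x,x'\in X_p$ satisfy $\Xi_{z,m}(x')-\Xi_{z,m}(x)=(0,t\mathbf e_p)$ with $|t|\le\varepsilon$. Put $w_k=x'_k-x_k$. Lemma 1(b) gives $|w_k|\le C\lambda^{m-k}|t|$ for $k\le m$.

Now linearize along the orbit $(y_k)$ attached to $x$. By (5) and (18), we have $w_{k+1}=Df(y_k)w_k+e_k$ with
$$|e_k|\le C(\varepsilon+\lambda^k)|w_k|\le C(\varepsilon+\lambda^m)|t|\le C\varepsilon|t|.$$
The stable part of (16) gives $|P^s_{y_m}w_m|\le C\varepsilon|t|$. Since $P^u_{z_m}w_m=t\mathbf e_p$, it follows that $|w_m-t\Pi\mathbf e_p|\le C\varepsilon|t|$. Using $\|D\ell\|\le C\varepsilon$, we obtain for large $K$
$$Cr\ge|\ell(x'_m)-\ell(x_m)|=|D\ell\,w_m|\ge(cK-C)\varepsilon^2|t|\ge\varepsilon^2|t|.$$

So every segment of length $\varepsilon$ in the direction $(0,\mathbf e_p)$ meets $\Xi_{z,m}(X_p)$ in a set of diameter at most $Cr/\varepsilon^2$. The image is bounded, so each line in this direction meets it in a set of length at most $Cr/\varepsilon^3$. Fubini's theorem and summation over $p$ prove (20). ∎

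### D.4 Proof of Lemma 4

The active times belonging to one marker form a run of consecutive times. Different runs are separated by at least $m$ inactive times, so $I$ meets at most one run. Every partial sum from the start of a run has absolute value at most $2\sqrt m+1\le3\sqrt m$. The sum over $I$ is a difference of two such partial sums, which proves the first claim.

For uniform digits, a marker ends at a given time with probability $p=2^{-\rho}\in(\frac1{32m},\frac1{16m}]$. Condition on a marker ending at one of the $m$ admissible times $j$. Markers cannot overlap, so another one ends between $j$ and $k$ with probability at most $2mp\le1/8$. By Kolmogorov's inequality, the partial sums reach $2\sqrt m$ in absolute value with probability at most $1/4$. The events that $j$ is the last marker are disjoint for different $j$. Therefore $\mathbb P(a_k=1)\ge\frac58mp\ge\frac1{64}$. ∎

### D.5 Proof of Lemma 5

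Choose $\eta>0$ so small that each $I_i$ is longer than $4\eta$ and $F$ is affine on its two end segments of length $2\eta$. Let $I_i'$ and $I_i''$ be obtained from $I_i$ by removing length $\eta$ and $2\eta$, respectively, at each end. Choose continuous piecewise linear functions as follows:

- $P$ equals $F$ outside $\bigcup_iI_i''$ and is affine on each $I_i''$;
- $T$ equals $T_i$ on each $I_i'$ and is affine on the components of the complement;
- $\chi_i\ge0$ is a trapezoid that vanishes outside $I_i'$ and equals $\sup|F-P|$ on $I_i''$.

Together these functions have $O(J)$ breakpoints. For $\chi\ge0$, let
$$\operatorname{clip}(v;\chi)=\mathrm{ReLU}(v+\chi)-\mathrm{ReLU}(v-\chi)-\chi,$$
which is the projection of $v$ onto $[-\chi,\chi]$. We claim that
$$F=P+\sum_{i=1}^J\operatorname{clip}\big(\alpha_i+\beta_i\,\tilde F\circ T-P;\ \chi_i\big).$$
Outside $I_i'$, the $i$-th term vanishes because $\chi_i=0$. On $I_i'$, its first argument equals $F-P$. This argument is zero on $I_i'\setminus I_i''$ and is not clipped on $I_i''$. The identity follows.

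One hidden layer computes $T$. The next $L'$ layers compute $\tilde F\circ T$, while two extra units carry the input. One further layer computes $P$ and all the $\chi_i$ while carrying $\tilde F\circ T$. A last layer computes the clips. This gives the stated width and depth. ∎
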